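\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Robust PCA of synthetic aperture radar data in Gaussian clutter:\\ the limiting output and sharp velocity thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the separation of moving targets from stationary clutter in synthetic aperture radar (SAR) data by robust principal component analysis (RPCA). Earlier analyses compare the ranks or norms of individual echoes and do not determine what RPCA returns. We determine its output in the limit of $n\to\infty$ pulses and $m\gg n$ range samples, with $m$ polynomial in $n$. The scene consists of finitely many targets with distinct constant range velocities, noise, and homogeneous Gaussian clutter in one Doppler band. The clutter may exceed the targets by any fixed power of $n$. We prove that for weights that tend to zero but exceed $\sqrt{\log(nm)/m}$ by a fixed factor, RPCA treats each target in each range cell separately. It solves there a lasso on the clutter-free Doppler frequencies, without being told which these are. For Gaussian pulses and generic velocities this gives an explicit necessary and sufficient condition for detection. For positive pulses of finite length and negligible noise, the relative error tends to zero if the dwell time of the targets in a range cell, multiplied by the Doppler bandwidth of the clutter, is less than one. If this product exceeds one, no weight separates a generic blind-speed target from strong clutter. The conventional weight fails in strong clutter at every speed. For noiseless clutter on a grid and targets that stay apart, we also prove exact separation and identify the aperture at which it ends.
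\end{abstract}

\section{Introduction}

\subsection{Synthetic aperture radar in distributed clutter}
A SAR platform emits pulses at slow times $s=k\Delta s$ and samples the echo of each pulse at fast times $t=j\Delta t$. Image formation presupposes a scene at rest, so the echoes of moving targets have to be extracted and processed separately. This is hardest when the ground reflects in every resolution cell. The trace of a moving target is then covered by clutter along its whole length, and the clutter may be much stronger than the target. We ask how fast a target must move for a low rank plus sparse decomposition to extract it, and what the decomposition returns when the target is slower.

\subsection{The SAR data matrix}
We use the baseband data model of Leibovich, Papanicolaou and Tsogka \cite{LPT}. A point target with reflectivity $\rho$ and relative travel time $\Delta\tau(s)$ contributes $\rho e^{i\omega_o\Delta\tau(s)}f_B(t-\Delta\tau(s))$, where $f_B$ is the compressed pulse and $\omega_o$ the carrier frequency. For a constant range velocity $v$ we have $\Delta\tau(s)=\Delta\tau(0)+2vs/c_o$, with $c_o$ the wave speed. Write $e(t)=e^{2\pi it}$ and $f(t)=f_B(t\Delta t)$. The echoes of $M$ moving targets form the $n\times m$ matrix
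\begin{equation}\label{eq:targets}
(\cS_o)_{kj}=\sum_{q=1}^M\rho_q\,e(\kappa_qk)\,f(j-t_q-b_qk),\qquad
b_q=\frac{2v_q\Delta s}{c_o\Delta t},\quad \kappa_q=\frac{\omega_ov_q\Delta s}{\pi c_o}\bmod 1 .
\end{equation}
We call $b_q$ the slope and $\kappa_q\in\T=\mathbb R/\Z$ the Doppler frequency of the target. In the narrowband regime a small change of $b_q$ moves $\kappa_q$ around $\T$, so we treat the two as independent parameters.

The data matrix is $\cD=\cL_o+\cS_o$, where the background $\cL_o$ contains the clutter and the noise. The Doppler frequency of a stationary reflector is proportional to its cross-range offset. The clutter therefore occupies a closed arc $\Lambda\subset\T$ of length $\gamma=B_D\Delta s\in(0,1)$, where $B_D$ is its Doppler bandwidth. We say that a target is at a \emph{blind speed} if $\kappa_q$ is the center of $\Lambda$.

\subsection{Separation strategies}
The classical approach is to suppress the clutter with a linear filter in slow time, which may be learned from neighboring range cells \cite{RMB}. Such a filter also suppresses the part of the target's echo that lies in $\Lambda$. Logan \cite{Logan} discovered that $L^1$ approximation separates a band-limited signal exactly from a sufficiently sparse one when the band is known; see also \cite{DL}, and \cite{MR} for sharp constants in continuous time.

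Low rank plus sparse models do not require knowledge of the band. They were applied to the SAR data matrix by Borcea, Callaghan and Papanicolaou \cite{BCP}. Other arrangements of radar data into such a model appear in \cite{LYWW,YCK,TYMYE}.

\subsection{Robust principal component analysis}
RPCA returns a solution $(\cL,\cS)$ of
\begin{equation}\label{eq:rpca}
\min\ \|\cL\|_*+\eta\|\cS\|_1\quad\text{subject to}\quad \cL+\cS=\cD ,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_1$ is the sum of the moduli of the entries. The conventional weight is $\eta=\max(n,m)^{-1/2}$. It gives exact recovery for an incoherent low rank matrix and a sparse matrix with uniformly random support \cite{CLMW}. Sufficient conditions for deterministic supports are given in \cite{CSPW,HKZ,CJSC}, and error bounds for noisy data in \cite{ANW,CFMY}. These results give no sharp threshold for the traces \eqref{eq:targets}, and they do not describe the output when separation fails.

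For SAR data, the rank of the traces of one or two targets is computed in \cite{BCP}, where the need for windowing is observed numerically. In \cite{LPT} the ratio of the two norms in \eqref{eq:rpca} is estimated for one stationary and one moving target. For a fixed slope this gives a range $\eta_{\min}\asymp n^{-1/2}$, $\eta_{\max}\asymp1$, and a proposed weight $\eta^*\asymp n^{-1/4}$. The authors point out that their condition is not sufficient. On a long aperture it holds for every nonzero range velocity.

\subsection{Summary of main results}
Our main result, Theorem~\ref{thm:limit}, identifies the output of RPCA in homogeneous Gaussian clutter and noise when $n\ll m$. Let $\psi$ be the echo of one target in one column, and let $P$ be the filter that removes the Doppler band $\Lambda$. For an explicit range of weights, RPCA asymptotically places in $\cS$ a minimizer of
\[
\|x\|_1+\frac1{2a}\|P(\psi-x)\|^2,\qquad a=\lim\eta\,\sigma\sqrt m ,
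\]
where $\sigma$ is the noise level. The background has full rank, and its strength in $\Lambda$ does not appear in the limit.

For the Gaussian pulse of \cite{LPT} and irrational slope, we deduce exactly which velocities are detected (Corollary~\ref{cor:gauss}). For positive pulses of range extent $R_p$, strong clutter and negligible noise, we obtain a sharp threshold for separation at all Doppler frequencies (Corollary~\ref{cor:speed}). Up to rounding of the dwell time to a whole number of pulses, it is
\begin{equation}\label{eq:vstar}
|v|>R_p\,B_D .
\end{equation}
No choice of weight lowers this threshold, and it does not decrease with the aperture. Theorem~\ref{thm:eta} shows that the conventional weight is too small in strong clutter. Theorem~\ref{thm:exact} treats noiseless clutter on a grid, without the assumption $n\ll m$. It gives exact separation of targets that stay apart, up to the aperture at which the cross-range cells become as numerous as the range samples.

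\section{Robust PCA in distributed clutter}
We write $\ip XY=\operatorname{Re}\tr X^*Y$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The \emph{spectrum} of a sequence $x$ is the support of $\widehat x(\kappa)=\sum_kx_ke(-k\kappa)$. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. Random error terms $o(\cdot)$ are understood in probability. All statements hold uniformly over the solutions of \eqref{eq:rpca}. We set
\[
\eta_0=\sqrt{\log(nm)/m}.
\]

\subsection{The background and the targets}
\noindent\textbf{Assumption (B).} We have $\cL_o=X\cF$, where $\cF$ is the unitary $m\times m$ Fourier matrix. The columns $X_\xi$ are independent, centered, circular Gaussian vectors with
\[
\mathbb E\,X_{k\xi}\overline{X_{l\xi}}=\int_\T e((k-l)\kappa)\,p_\xi(\kappa)\,d\kappa .
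\]
For a fixed arc $\Lambda$, a fixed $K$ and some positive $\ep_n\to0$, the Doppler spectra satisfy
\begin{equation}\label{eq:B}
\begin{aligned}
\sigma^2\le p_\xi(\kappa)&\le KA^2&&\text{for all }\kappa,\\
p_\xi(\kappa)&\ge A^2&&\text{if }\dist(\kappa,\T\setminus\Lambda)\ge\ep_n,\\
p_\xi(\kappa)&\le(1+\ep_n)\sigma^2&&\text{if }\dist(\kappa,\Lambda)\ge\ep_n .
\end{aligned}
\end{equation}
The clutter amplitude $A$, the noise level $\sigma\ge0$ and $m$ depend on $n$, with
\[
1\le A\le n^K,\qquad m\le n^K,\qquad n/m\to0 .
\]

Thus the background is a stationary Gaussian field, periodic in fast time. The dependence of $p_\xi$ on the fast-time frequency $\xi$ allows for the correlation in range caused by the pulse. It also allows the band edges to shift slightly with $\xi$, which is the effect of the range walk of stationary reflectors in the narrowband regime.

\medskip
\noindent\textbf{Assumption (T).} The matrix $\cS_o$ is given by \eqref{eq:targets}. The pulse $f$ is fixed and continuous, with $f(t)=O(t^{-2})$ at infinity. The numbers $M$, $\rho_q\ne0$, $\kappa_q$ and $b_q\neq0$ are fixed, and the slopes are distinct. The offsets $t_q$ may depend on $n$, subject to $1\le t_q+b_qk\le m$ for $1\le k\le n$.

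\medskip
A \emph{transit} $\alpha=(q,j)$ is the passage of target $q$ through column $j=j_\alpha$. It occurs at time $(j-t_q)/b_q=k_\alpha+u_\alpha$, with $k_\alpha\in\Z$ and $u_\alpha\in[0,1)$. Its echo, centered at $k_\alpha$, is
\[
\psi_\alpha=e(\kappa_qk_\alpha)\psi_{q,u_\alpha},\qquad \psi_{q,u}(l)=\rho_q\,e(\kappa_ql)\,f(b_q(u-l)),\quad l\in\Z .
\]
It belongs to the compact set $\cK=\{\zeta\psi_{q,u}:|\zeta|=1,\ q\le M,\ u\in[0,1]\}\subset\ell_1(\Z)$. For a sequence $x$, let $[x]_\alpha$ be the matrix whose column $j_\alpha$ is $(x_{k-k_\alpha})_{k=1}^n$ and whose other columns vanish.

From now on $\alpha$ runs only over transits with $\sqrt n\le k_\alpha\le n-\sqrt n$ and $|k_\alpha-k_{\alpha'}|\ge\sqrt n$ for all other transits $\alpha'$ of the same column. At most $w=\sum_q(1+|b_q|)$ of them share a value of $k_\alpha$ or of $j_\alpha$. Since the slopes are distinct, we have discarded $O(\sqrt n)$ transits inside the aperture. Those outside it contribute $O(\log n)$ to $\|\cS_o\|_1$, by the decay of $f$. Hence
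\begin{equation}\label{eq:transits}
\Big\|\cS_o-\sum_\alpha[\psi_\alpha]_\alpha\Big\|_1=o(n),\qquad \|\cS_o\|_1=\sum_\alpha\|\psi_\alpha\|_1+o(n)=O(n).
\end{equation}

\subsection{The limiting output of RPCA}
Let $P$ be the orthogonal projection of $\ell_2(\Z)$ that multiplies $\widehat x$ by the indicator of $\T\setminus\Lambda$. For $a\ge0$ and $\psi,x\in\ell_1(\Z)$ define
\begin{equation}\label{eq:lasso}
F_a(\psi,x)=\|x\|_1+\frac1{2a}\|P(\psi-x)\|^2,\qquad J_a(\psi)=\min_xF_a(\psi,x).
\end{equation}
For $a=0$ the second term stands for the constraint $P(\psi-x)=0$. Let $\cG_a$ be the set of pairs $(\psi,x)$ with $\psi\in\cK$ and $x$ a minimizer.

\begin{theorem}\label{thm:limit}
Assume (B) and (T). Let $\eta\to0$ with $\eta\ge(1+\delta)\eta_0$ for a fixed $\delta>0$, and suppose that $\eta\sigma\sqrt m\to a\in[0,\infty]$. If $a<\infty$, there are pairs $(\psi'_\alpha,x_\alpha)\in\cG_a$ such that
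\[
\Big\|\cS-\sum_\alpha[x_\alpha]_\alpha\Big\|_1+\sum_\alpha\|\psi'_\alpha-\psi_\alpha\|_1=o(n).
\]
If $a=\infty$, then $\|\cS\|_1=o(n)$.
\end{theorem}

The small perturbation from $\psi_\alpha$ to $\psi'_\alpha$ is allowed because minimizers of \eqref{eq:lasso} need not be unique. The theorem says in particular that the targets do not interact in the limit.

Multiplying the rows of $\cD$ by arbitrary phases multiplies the rows of the solutions by the same phases. All our results therefore persist under unknown pulse-to-pulse phase errors, although the filter $P$ itself could then not be applied to the data.

\subsection{RPCA as a function of $\eta$}
\begin{theorem}\label{thm:eta}
Assume (B), and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\cS_o=0$. If $\eta\ge(1+\delta)\eta_0$, then $\cS=0$ with high probability. If $\eta\le(1-\delta)\eta_0$ and $p_\xi$ does not depend on $\xi$, then $\cS\ne0$ with high probability.
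\end{enumerate}
Assume now also (T) and $A^2\ge\log m$.
\begin{enumerate}
\item[(b)] For every $\lambda>0$ there is $c>0$ such that, with high probability, $\|\cS-\cS_o\|_1\ge cm$ for all $0<\eta\le\lambda/\sqrt m$.
\item[(c)] Uniformly over all $\eta>0$,
\[
\|\cS-\cS_o\|_1\ge\frac12\sum_\alpha\big(\|\psi_\alpha\|_1-J_0(\psi_\alpha)\big)-o(n).
\]
\end{enumerate}
\end{theorem}

Since $\|\cS_o\|_1=O(n)$, part (b) shows that the relative error of the conventional weight tends to infinity. The weight $\eta^*\asymp n^{-1/4}$ of \cite{LPT} is covered by Theorem~\ref{thm:limit}. It gives the noiseless limit if $\sigma\sqrt m\ll n^{1/4}$, and it loses all targets if $\sigma\sqrt m\gg n^{1/4}$. Because $a$ is proportional to $\eta$, the natural choice in distributed clutter is just above $\eta_0$, whatever the velocities.

\subsection{Detectable and separable velocities}
For the Gaussian pulse $f_B(t)=e^{-B^2t^2/2}$ and a single target, define
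\begin{equation}\label{eq:Pi}
\beta=\frac{B|v|\Delta s}{\pi c_o},\qquad \Pi=\mathbb P\big(\kappa+\beta N\bmod1\notin\Lambda\big),
\end{equation}
where $N$ is a standard real normal variable. The number $\beta$ is the Doppler spread that the target acquires by walking through a range cell.

\begin{corollary}\label{cor:gauss}
In Theorem~\ref{thm:limit}, let $a<\infty$, let the pulse be Gaussian, and let there be one target, with irrational slope. Then $\|\cS\|_1/\|\cS_o\|_1$ converges in probability to a constant. This constant is positive if and only if
\begin{equation}\label{eq:detect}
|\rho|\,\Pi>a .
\end{equation}
If $a=0$, the target is at a blind speed and $1/\gamma$ is an integer, the constant equals
\begin{equation}\label{eq:theta}
\frac4\pi\sum_{l=0}^\infty\frac{(-1)^l}{2l+1}\exp\Big(-\frac{(2l+1)^2\gamma^2}{8\beta^2}\Big).
\end{equation}
\end{corollary}

At $\eta=(1+\delta)\eta_0$ the level $a$ is the limit of $(1+\delta)\sigma\sqrt{\log(nm)}$. So a target is detected when the peak $|\rho|\Pi$ of its filtered echo exceeds $1+\delta$ times the largest noise sample in the matrix.

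\begin{corollary}\label{cor:speed}
Assume (B) and (T). Let $f$ be positive on $(-L_f/2,L_f/2)$ and zero elsewhere, and let $d_q=\lceil L_f/|b_q|\rceil$ be the dwell time of target $q$, in pulses.
\begin{enumerate}
\item[(a)] If $d_q\gamma<1$ for all $q$, and $\eta$ is as in Theorem~\ref{thm:limit} with $a=0$, then $\|\cS-\cS_o\|_1=o(n)$. This holds for all Doppler frequencies $\kappa_q$.
\item[(b)] Let $A^2\ge\log m$. If some target at a blind speed has irrational slope and $d_q\gamma>1$, then there is $c>0$ such that, with high probability, $\|\cS-\cS_o\|_1\ge cn$ for all $\eta>0$.
\end{enumerate}
\end{corollary}

With $R_p=c_oL_f\Delta t/2$ we have $\gamma L_f/|b|=R_pB_D/|v|$, which gives \eqref{eq:vstar}. For the X-band parameters of \cite{LPT}, a strip of ground $10$\,m wide has $\gamma\approx0.28$, so the condition is $d_q\le3$. For $R_p=0.5$\,m this corresponds to a range velocity of about $11$\,m/s.

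\subsection{Exact separation and the size of the aperture}
Suppose now that there is no noise and that the stationary reflectors lie on the grid of resolution cells. In place of (B) we assume
\begin{equation}\label{eq:grid}
\cL_o=A\,UGC_f,\qquad A>0 .
\end{equation}
Here $U$ has the $r=\gamma n+O(1)$ orthonormal columns $n^{-1/2}(e(kl/n))_{k=1}^n$ with $l/n\in\Lambda$, one for each cross-range cell. The $r\times m$ reflectivity matrix $G$ has independent standard complex Gaussian entries. The matrix $C_f$ models the pulse. It is circulant, with singular values in $[1,K]$.

A \emph{run} is a set of $d$ cyclically consecutive entries of one column. A union $\Omega$ of runs is \emph{$(d,w,d')$-admissible} if every row and column meets at most $w$ runs, and runs in the same column are at cyclic distance at least $d'$. This allows curved trajectories. We write $H_\Omega$ for the restriction of $H$ to $\Omega$.

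\begin{theorem}\label{thm:exact}
Assume \eqref{eq:grid}, and fix $d$, $w$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $d\gamma<1$ and $r\le(1-\delta)m$. There are constants $d',C,c>0$, independent of $n,m,A$, such that with high probability
\[
\|\cS-\cS_o\|_1\le C\|(\cS_o)_{\Omega^c}\|_1
\]
for all $\eta\in[C\eta_0,c]$, all $(d,w,d')$-admissible $\Omega$ and all matrices $\cS_o$. In particular, every $\cS_o$ supported on such a set is recovered exactly.
\item[(b)] Let $d\gamma>1$ and $r\le m$. Suppose that a column of $\cS_o$ has exactly $d$ nonzero entries, which are consecutive and have phases $e(\kappa k)$, with $\kappa$ the center of $\Lambda$. Then almost surely one of $\pm\cS_o$ is recovered for no $\eta>0$.
\item[(c)] Let $r\ge(1+\delta)m$ and $\eta\ge3\eta_0$. With high probability, $\cS=0$ for every $\cS_o$ supported on a $(d,w,1)$-admissible set with $\|\cS_o\|_\infty\le A$.
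\end{enumerate}
\end{theorem}

For comparison, the sufficient conditions of \cite{HKZ} require at least $d\gamma+r/m<1/2$. Part (c) shows that for these weights, windowing in slow time is necessary on long apertures even when $d=1$.

\section{Analysis of RPCA}
We write the polar decomposition of the background as
\[
\cL_o=WE,\qquad W=(\cL_o\cL_o^*)^{1/2},\qquad E=W^{-1}\cL_o ,
\]
with the inverse taken on the range of $W$. Under (B), for large $n$, $W$ is almost surely invertible and $EE^*=I$. The idea of the proof is that near $\cL_o$ the nuclear norm acts on each column of a sparse perturbation as the quadratic form of $W^{-1}$. This form is negligible inside the clutter band and is set by the noise outside it. The proofs of Lemmas~\ref{lem:random}--\ref{lem:logan} are in the appendices.

\subsection{Estimates of the nuclear norm}
\begin{lemma}\label{lem:nuc}
\begin{enumerate}
\item[(a)] If the columns of $H$ lie in the range of $W$, then
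\[
\|\cL_o+H\|_*\le\|\cL_o\|_*+\ip EH+\tfrac12\ip H{W^{-1}H}.
\]
\item[(b)] If $ZE^*=0$ and $\|Z\|\le1$, then for every $H$
\[
\|\cL_o+H\|_*\ge\|\cL_o\|_*+\ip{E+Z}H-\tfrac12(1+\|Z\|^2)\ip Z{WZ}-\|Z\|^2\|H\|_1 .
\]
\item[(c)] If $\Gamma$ is a subgradient of $\|\cdot\|_*$ at $\cL_o+H$, then $\ip{\Gamma-E}{W(\Gamma-E)}\le2\ip{\Gamma-E}H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand the standard bound $\|Y\|_*\le\frac12\tr W+\frac12\ip Y{W^{-1}Y}$ at $Y=\cL_o+H$. This bound follows from the factorization $Y=W^{1/2}(W^{-1/2}Y)$; compare \cite{AEP}.

(b) Let $\Gamma=(I-ZZ^*)^{1/2}E+Z$. Since $ZE^*=0$, we have $\Gamma\Gamma^*\preceq I$, so $\|\cL_o+H\|_*\ge\ip\Gamma{\cL_o+H}$. The inequality $\sqrt{1-t}\ge1-t(1+t)/2$ on $[0,1]$ gives
\[
\ip\Gamma{\cL_o}=\tr W(I-ZZ^*)^{1/2}\ge\tr W-\tfrac12(1+\|Z\|^2)\ip Z{WZ}.
\]
Finally, $\|\Gamma-E-Z\|_\infty\le\|(I-ZZ^*)^{1/2}-I\|\le\|Z\|^2$.

(c) Since $\|\Gamma\|\le1$, the left side is at most $2\tr W-2\ip\Gamma{\cL_o}=2\ip{E-\Gamma}{\cL_o}$. Now use $\ip{\Gamma}{\cL_o+H}=\|\cL_o+H\|_*\ge\ip E{\cL_o+H}$.
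\end{proof}

\subsection{Spectral properties of the background}
For a sequence $z$, let $z^\circ$ be its restriction to $\{1,\dots,n\}$.

\begin{lemma}\label{lem:random}
Assume (B). Then $\mathbb E|E_{kj}|^2\le1/m$, and the following hold with high probability.
\begin{enumerate}
\item[(a)] $\|E\|_\infty\le(1+o(1))\eta_0$ and $\|E^*E\|_\infty\le16n/m$.
\item[(b)] If $z\in\ell_2(\Z)$ and $p_\xi\ge\nu^2>0$ on the spectrum of $z$ for all $\xi$, then
$\|W^{-1}z^\circ\|\le(1+o(1))\|z\|/(\nu\sqrt m)$.
\item[(c)] If $y\in\mathbb C^n$, then $\|Wy\|^2\le(1+o(1))\,m\max_\xi\int_\T p_\xi|\widehat y|^2$.
\end{enumerate}
Parts (b) and (c) hold uniformly over any deterministic family of $O(n)$ vectors.
\end{lemma}

In particular, every deterministic matrix $H$ satisfies
\begin{equation}\label{eq:linear}
\mathbb E|\ip EH|\le\|H\|_1/\sqrt m .
\end{equation}

\subsection{Stability of the limit problem}
Choose sequences $y^1=0,y^2,y^3,\dots$ that are dense in the range of $P$ and whose transforms are smooth and compactly supported in $\T\setminus\Lambda$. Each decays faster than any power. For every $a\ge0$,
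\begin{equation}\label{eq:dual}
F_a(\psi,x)=\|x\|_1+\sup_l\Big(\ip{y^l}{\psi-x}-\frac a2\|y^l\|^2\Big).
\end{equation}
Thus $F_a(\psi,\cdot)$ is lower semicontinuous along $\ell_1$-bounded sequences that converge pointwise, and the minimum in \eqref{eq:lasso} is attained. We have $J_a(\psi)\le\|\psi\|_1$. Translating $\psi$ and $x$ together shows that $J_a$ is $1$-Lipschitz in $\ell_1$.

For $\theta\in(0,1/2)$ and an integer $T\ge2$, we define a smaller functional that uses only finitely many test sequences:
\[
F^T(\psi,x)=\Big(1-\frac1T\Big)\sum_{|k|\le T}|x_k|+\theta\sum_{|k|>T}|x_k|+\max_{l\le T}\Big(\ip{y^l}{\psi-x}-\frac a2\|y^l\|^2\Big).
\]
Let $\dist(\psi,x)$ be the distance from $(\psi,x)$ to $\cG_a$, measured by the sum of the two $\ell_1$ norms.

\begin{lemma}\label{lem:stable}
The set $\cG_a$ is compact. For every $\ep>0$ there are $c\in(0,\theta]$ and $T$ such that
\[
F^T(\psi,x)\ge J_a(\psi)+c\,(\dist(\psi,x)-\ep)\qquad\text{for all }\psi\in\cK,\ x\in\ell_1(\Z).
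\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:limit}}
The error $H=\cS_o-\cS$ minimizes
\[
V(H')=\eta^{-1}\big(\|\cL_o+H'\|_*-\|\cL_o\|_*\big)+\|\cS_o-H'\|_1 .
\]
By Lemma~\ref{lem:random}(a) we may assume $\|E\|_\infty\le(1-\theta)\eta$, with $\theta=\delta/(2+2\delta)$. Since $\eta\sqrt m\to\infty$, \eqref{eq:linear} gives $\ip E{\cS_o}=o(\eta n)$. Lemma~\ref{lem:nuc}(b) with $Z=0$ then yields
\begin{equation}\label{eq:apriori}
\theta\|\cS\|_1-o(n)\le V(H)\le V(0)=\|\cS_o\|_1 .
\end{equation}
Hence $\|H\|_1=O(n)$. We take $a<\infty$ until the last paragraph of the proof.

\medskip
\noindent\emph{Step 1: upper bound.} Fix $\ep>0$. We claim that there is a finite set of sequences $h=g+z\in\ell_1$ with the following properties. The spectrum of $g\in\ell_2$ lies in the interior of $\Lambda$, we have $z=0$ if $a=0$, and every $\psi\in\cK$ has an $h$ in the set with
\begin{equation}\label{eq:net}
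\|\psi-h\|_1+\frac{\|z\|^2}{2a}\le J_a(\psi)+\ep .
\end{equation}
The second term is omitted when $a=0$. By compactness of $\cK$ and the Lipschitz property of $J_a$, it suffices to treat one $\psi$. Let $x$ be a minimizer. If $a>0$, take $h=\psi-x$, and let $g$ be its spectral projection on an arc slightly smaller than $\Lambda$. If $a=0$, the spectrum of $\psi-x$ lies in $\Lambda$. Closed arcs are sets of spectral synthesis \cite[Chapter 7]{Rudin}, so $\psi-x$ is an $\ell_1$ limit of sequences with spectrum in the interior of $\Lambda$. This proves the claim.

Choose $h_\alpha=g_\alpha+z_\alpha$ for $\psi_\alpha$ in this way, and put $H_\ep=\sum_\alpha[h_\alpha]_\alpha$. This matrix is deterministic and has $\|H_\ep\|_1=O(n)$, so $\ip E{H_\ep}=o(\eta n)$. It has $O(n)$ nonzero columns. Each is of the form $g^\circ+z^\circ$, where $g$ and $z$ are sums of at most $w$ translates of the $g_\alpha$ and $z_\alpha$. The translates are at least $\sqrt n$ apart, so $\|z\|^2=\sum\|z_\alpha\|^2+o(1)$, with the sum over the transits of that column. Lemma~\ref{lem:random}(b), with $\nu=A$ and, if $a>0$, with $\nu=\sigma$, gives
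\begin{equation}\label{eq:quad}
\ip{g^\circ}{W^{-1}g^\circ}=O\Big(\frac1{A\sqrt m}\Big)=o(\eta),\qquad
\ip{z^\circ}{W^{-1}z^\circ}\le(1+o(1))\frac\eta a\|z\|^2 .
\end{equation}
We combine these by the triangle inequality for the norm defined by $W^{-1}$. Lemma~\ref{lem:nuc}(a), \eqref{eq:transits} and \eqref{eq:net} then give $V(H_\ep)\le\sum_\alpha J_a(\psi_\alpha)+\ep wn+o(n)$. As $\ep$ is arbitrary,
\begin{equation}\label{eq:upper}
V(H)\le\sum_\alpha J_a(\psi_\alpha)+o(n).
\end{equation}

\noindent\emph{Step 2: a dual matrix adapted to the solution.} Fix $\ep>0$ and take $c,T$ from Lemma~\ref{lem:stable}. The windows $\{(k,j_\alpha):|k-k_\alpha|<\sqrt n/2\}$ are disjoint. Write
\[
\cS=\sum_\alpha[\tilde x_\alpha]_\alpha+\cS',
\]
where $[\tilde x_\alpha]_\alpha$ is the part of $\cS$ in the window of $\alpha$, and $\tilde x_\alpha$ vanishes for $|k|\ge\sqrt n/2$. Let $y_\alpha\in\{y^1,\dots,y^T\}$ attain the maximum in $F^T(\psi_\alpha,\tilde x_\alpha)$. Set
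\[
Y=\sum_\alpha[y_\alpha]_\alpha,\qquad Z=\eta Y(I-E^*E).
\]
The absolute row and column sums of $Y$ are at most $w\sum_{l\le T}\|y^l\|_1$. By Schur's test and Lemma~\ref{lem:random}(a),
\begin{equation}\label{eq:Z}
ZE^*=0,\qquad\|Z\|=O(\eta)=o(1),\qquad\|Z-\eta Y\|_\infty=O(\eta n/m)=o(\eta).
\end{equation}

The matrix $Y$ depends on the data. However, only $O(n)$ of its columns $Y_j$ can be nonzero, and each is one of at most $T^w$ deterministic vectors. Lemma~\ref{lem:random}(c) applies to all these vectors at once. We have $Y_j=y^\circ$, where $y$ is a sum of translates of the $y_\alpha$ and has spectrum at a fixed distance from $\Lambda$. The norm of $y$ outside $\{1,\dots,n\}$ is smaller than every power of $1/n$. Since $A$ and $m$ grow polynomially, \eqref{eq:B} gives
\[
\eta\|WY_j\|\le(1+o(1))\,\eta\sigma\sqrt m\,\|y\|+o(1)=a\|y\|+o(1).
\]
As before, $\|y\|^2=\sum\|y_\alpha\|^2+o(1)$. Using $ZZ^*\preceq\eta^2YY^*$, we obtain
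\begin{equation}\label{eq:cost}
\eta^{-1}\ip Z{WZ}\le\eta\sum_j\|Y_j\|\,\|WY_j\|\le a\sum_\alpha\|y_\alpha\|^2+o(n).
\end{equation}
Up to an entrywise error $o(1)$, $Y$ equals $[y_\alpha]_\alpha$ in the window of $\alpha$ and vanishes outside the windows. With \eqref{eq:transits} and $\|H\|_1=O(n)$, this gives
\begin{equation}\label{eq:pair}
\ip YH=\sum_\alpha\ip{y_\alpha}{\psi_\alpha-\tilde x_\alpha}+o(n).
\end{equation}

\noindent\emph{Step 3: lower bound.} Insert \eqref{eq:Z}--\eqref{eq:pair} into Lemma~\ref{lem:nuc}(b), and use $\ip EH=-\ip E\cS+o(\eta n)$. The last term of that lemma contributes $O(\eta n)=o(n)$ to $V$. Therefore
\[
V(H)\ge\sum_{k,j}\Big(1-\frac{|E_{kj}|}\eta\Big)|\cS_{kj}|+\sum_\alpha\Big(\ip{y_\alpha}{\psi_\alpha-\tilde x_\alpha}-\frac a2\|y_\alpha\|^2\Big)-o(n).
\]
The weights in the first sum are at least $\theta$. The terms of the second sum are nonnegative, because $y^1=0$.

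Call $\alpha$ bad if $|E_{kj_\alpha}|>\eta/T$ for some $k$ with $|k-k_\alpha|\le T$. By Chebyshev's inequality, the expected number of bad transits is $O(n/(m\eta^2))=o(n)$. A transit that is not bad contributes at least $F^T(\psi_\alpha,\tilde x_\alpha)$ to the two sums. Let $R=\max_\cK\|\psi\|_1$. Then $J_a\le R$ and $\dist(\psi,x)\le\|x\|_1+R$ for $\psi\in\cK$. A bad transit therefore contributes at least
\[
\theta\|\tilde x_\alpha\|_1\ge J_a(\psi_\alpha)+c\dist(\psi_\alpha,\tilde x_\alpha)-2R .
\]
Lemma~\ref{lem:stable} now gives
\[
V(H)\ge\sum_\alpha J_a(\psi_\alpha)+c\Big(\sum_\alpha\dist(\psi_\alpha,\tilde x_\alpha)+\|\cS'\|_1-\ep wn\Big)-o(n).
\]
We compare with \eqref{eq:upper} and let $\ep\to0$. This shows that $\sum_\alpha\dist(\psi_\alpha,\tilde x_\alpha)+\|\cS'\|_1=o(n)$. The assertion follows by taking for $(\psi'_\alpha,x_\alpha)$ a point of $\cG_a$ nearest to $(\psi_\alpha,\tilde x_\alpha)$.

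If $a=\infty$, we repeat Step 1 with $g_\alpha=0$ and $z_\alpha=\psi_\alpha$. Each column then has $\ip{z^\circ}{W^{-1}z^\circ}=O(1/(\sigma\sqrt m))=o(\eta)$. Hence $V(H)\le o(n)$, and \eqref{eq:apriori} gives $\|\cS\|_1=o(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:eta}}
(a) We have $\|\cL_o-S\|_*\ge\|\cL_o\|_*-\|E\|_\infty\|S\|_1$ for all $S$. So $\|E\|_\infty<\eta$ forces $\cS=0$, which proves the first claim. Conversely, $\cL_o$ has full row rank, so $E$ is the gradient of the nuclear norm there. Thus $\cS=0$ requires $\|E\|_\infty\le\eta$.

If $p_\xi$ does not depend on $\xi$, the law of $E$ is invariant under right multiplication by unitary matrices. We may then take $E$ to be the polar factor of a standard complex Gaussian matrix $G=\sqrt m\,W'E$. Here $\|W'-I\|\to0$, because $n/m\to0$. The bound \eqref{eq:tail}, applied to the rows of $W'-I$, gives $\|(W'-I)E\|_\infty=o(\eta_0)$. Since $\|G\|_\infty^2$ is the maximum of $nm$ independent exponential variables of mean one, $\|E\|_\infty=(1+o(1))\eta_0$.

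\medskip
For (b) and (c), let $H=\cS_o-\cS$. By optimality there is a subgradient $\Gamma$ of $\|\cdot\|_*$ at $\cL$ such that $\Gamma/\eta$ is a subgradient of $\|\cdot\|_1$ at $\cS$. In particular $\|\Gamma\|_\infty\le\eta$, and Lemma~\ref{lem:nuc}(c) gives
\begin{equation}\label{eq:mono}
\ip{\Gamma-E}{W(\Gamma-E)}\le2(\eta+2\eta_0)\|H\|_1 .
\end{equation}
The assumption $A^2\ge\log m$ implies $\eta_0\le2A/\sqrt m$.

(b) Fix a sequence in $\ell_1$ with unit Euclidean norm and spectrum in the interior of $\Lambda$. Let $z\in\mathbb C^n$ be the restriction of its translate by $\lfloor n/2\rfloor$. Then $\|z\|\to1$, $\|z\|_1=O(1)$, and with high probability $\|W^{-1}z\|\le2/(A\sqrt m)$. For $\eta\le\lambda/\sqrt m$, the Cauchy--Schwarz inequality and \eqref{eq:mono} give
\begin{equation}\label{eq:row}
\|z^*\Gamma-z^*E\|^2\le C\|H\|_1/m .
\end{equation}
The row $z^*\Gamma$ lies in the set $\mathcal C=\{y:\|y\|_\infty\le\lambda'/\sqrt m\}$ for a fixed $\lambda'$. It suffices to show that the distance $\varphi$ from $z^*E$ to $\mathcal C$ is bounded below with high probability.

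We have $z^*E=(c_\xi)_\xi\cF$, where $c_\xi=z^*W^{-1}X_\xi$ and $\sum|c_\xi|^2=\|z\|^2$. The covariances of the $X_\xi$ are at most $KA^2I$, so with high probability $\|X_\xi\|^2\le2KA^2n$ for all $\xi$. Hence $\max|c_\xi|^2=O(n/m)\to0$. As in Appendix~\ref{app:random}, we may multiply the $c_\xi$ by independent uniform phases $\zeta_\xi$. Conditionally on $X$,
\[
\mathbb E\varphi^2=\mathbb E\Big(\Big|\sum_\xi c_\xi\zeta_\xi\Big|-\lambda'\Big)_+^2 ,
\]
which is bounded below by the central limit theorem. The function $\varphi$ is Lipschitz in the angles of the $\zeta_\xi$, with constant $\max|c_\xi|$. By the Poincar\'e inequality on the torus its variance tends to zero. So $\varphi$ is bounded below with high probability, and \eqref{eq:row} proves (b).

(c) Fix $\ep>0$ and $\lambda\ge1$. We may assume $\|H\|_1\le\sum_\alpha\|\psi_\alpha\|_1=O(n)$, since otherwise there is nothing to prove. By (b) we may then assume $\eta\ge\lambda/\sqrt m$. Let $H_\ep$ be the matrix of Step 1 for $a=0$. Its construction and the bound $O(1/(A\sqrt m))$ in \eqref{eq:quad} involve neither $\sigma$ nor $\eta$. Thus $\ip{H_\ep}{W^{-1}H_\ep}=O(n/(A\sqrt m))$, and \eqref{eq:mono} gives
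\[
\ip{\Gamma-E}{H_\ep}^2\le C_\ep n^2\Big(\frac\eta{\sqrt m}+\frac1m\Big)\le\frac{2C_\ep\eta^2n^2}\lambda .
\]
By \eqref{eq:linear}, $|\ip E{H_\ep}|\le n\sqrt{\lambda/m}\le\eta n/\sqrt\lambda$ outside an event of probability $O(\lambda^{-1/2})$ that does not depend on $\eta$. The subgradient inequality $\|\cS-H_\ep\|_1\ge\|\cS\|_1-\ip\Gamma{H_\ep}/\eta$ now yields
\[
2\|H\|_1\ge\|\cS_o\|_1-\|\cS_o-H_\ep\|_1-C'_\ep n/\sqrt\lambda .
\]
Use \eqref{eq:transits} and \eqref{eq:net}, and let $n\to\infty$, then $\lambda\to\infty$, then $\ep\to0$. \qed

\subsection{The Gaussian pulse}
\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By strict convexity of the quadratic term, all minimizers in \eqref{eq:lasso} have the same $P(\psi-x)$, and hence the same $\ell_1$ norm $N_a(\psi)$. Since $\cG_a$ is compact, $N_a$ is uniformly continuous on $\cK$ and the minimizers have uniformly small tails. Theorem~\ref{thm:limit} therefore gives $\|\cS\|_1=\sum_\alpha N_a(\psi_\alpha)+o(n)$. The $u_\alpha$ are equidistributed because $b$ is irrational. Writing $\psi_u=\psi_{1,u}$, we obtain
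\begin{equation}\label{eq:ratio}
\frac{\|\cS\|_1}{\|\cS_o\|_1}\longrightarrow\frac{\int_0^1N_a(\psi_u)\,du}{|\rho|\int_{\mathbb R}f(bt)\,dt}.
\end{equation}
The optimality condition at $x=0$ shows that $N_a(\psi)=0$ if and only if $\|P\psi\|_\infty\le a$. With $N$ as in \eqref{eq:Pi} we have $f(bt)=\mathbb E\,e(\beta Nt)$, and so
\[
(P\psi_u)(l)=\rho\,\mathbb E\big[\mathbf 1_{\{\kappa+\beta N\bmod1\notin\Lambda\}}\,e((\kappa+\beta N)l)\,e(-\beta Nu)\big].
\]
Thus $\|P\psi_u\|_\infty\le|\rho|\Pi$, with equality at $u=0$. Continuity in $u$ proves \eqref{eq:detect}.

For \eqref{eq:theta} we may modulate and scale so that $\kappa=0$, $\Lambda=[-\gamma/2,\gamma/2]$ and $\rho=1$. Carneiro, Littmann and Vaaler \cite[Theorem 1 and (3.2)]{CLV} construct an entire function $\Phi$ of exponential type $\pi\gamma$, integrable on $\mathbb R$, such that
\[
\sgn(f(bt)-\Phi(t))=\sgn\cos(\pi\gamma t),\qquad t\in\mathbb R .
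\]
The samples $\Phi(l-u)$ are summable by the Plancherel--P\'olya inequality, and their spectrum lies in $\Lambda$ by Poisson summation. The sequence $y_l=\sgn\cos(\pi\gamma(l-u))$ satisfies $y_{l+1/\gamma}=-y_l$. It is therefore a finite combination of exponentials whose frequencies are odd multiples of $\gamma/2$. The transform of any $g\in\ell_1$ with spectrum in $\Lambda$ is continuous and vanishes at these frequencies, so $\ip yg=0$. It follows that $\|\psi_u-g\|_1\ge\ip y{\psi_u}$, with equality for $g_l=\Phi(l-u)$. The numerator in \eqref{eq:ratio} is thus $\int f(bt)\sgn\cos(\pi\gamma t)\,dt$. Expanding the square wave in its Fourier series gives \eqref{eq:theta}.
\end{proof}

\subsection{The critical dwell time}
The next lemma is an elementary discrete form of Logan's phenomenon for one interval; compare \cite{Logan,DL,MR}.

\begin{lemma}\label{lem:logan}
Let $I$ be a set of $d$ consecutive integers.
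\begin{enumerate}
\item[(a)] If $d\gamma<1$, there is $\chi\in\ell_1$ supported on $d\Z$ with $\chi_0=1$, $\mu=\sup_{l\ne0}|\chi_l|<1$, and $\widehat\chi=0$ on $\Lambda$. Every $g\in\ell_1$ with spectrum in $\Lambda$ satisfies $\|g_I\|_1\le\mu\|g_{I^c}\|_1$.
\item[(b)] If $d\gamma>1$ and $\kappa$ is the center of $\Lambda$, there is $g\in\ell_1$ with spectrum in $\Lambda$ such that $e(-\kappa k)g_k>0$ on $I$ and $\|g_I\|_1>\|g_{I^c}\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:speed}]
Each $\psi_{q,u}$ is supported on a set $I$ of $d_q$ consecutive integers. In case (a), Lemma~\ref{lem:logan}(a) gives $\|\psi-g\|_1>\|\psi\|_1$ for every $\psi\in\cK$ and every $g\ne0$ with spectrum in $\Lambda$. Hence $\cG_0=\{(\psi,\psi):\psi\in\cK\}$, and Theorem~\ref{thm:limit} and \eqref{eq:transits} give the claim.

In case (b), for $u$ in a nonempty open set, $\psi_{q,u}$ is nonzero on all of $I$. Subtracting $t\rho_qg$, with $g$ from Lemma~\ref{lem:logan}(b) and $t>0$ small, decreases its $\ell_1$ norm. So the continuous nonnegative function $\|\psi_{q,u}\|_1-J_0(\psi_{q,u})$ has a positive integral in $u$. Equidistribution and Theorem~\ref{thm:eta}(c) finish the proof.
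\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
Since $C_f$ is circulant, $\cL_o\cF^*$ has independent circular Gaussian columns. This is all that \eqref{eq:tail} requires, so $\|E\|_\infty\le2\eta_0$ with high probability.

(a) The projection $I-E^*E$ need no longer be entrywise close to $I$, and we replace it by another matrix. Let $P_G$ be the orthogonal projection on $\ker G$, and set
\[
Q=(1-r/m)^{-1}C_f^*P_G(C_f^*)^{-1}.
\]
Then $QE^*=0$ and $\|Q\|\le K/\delta$. For a unit vector $y$, the variable $y^*P_Gy$ has the law $\mathrm{Beta}(m-r,r)$. It is within $O(\sqrt{\log m/m})$ of $1-r/m$ with probability $1-O(m^{-3})$. Polarization and a union bound give $\|Q-I\|_\infty=o(1)$. The rest of the argument is deterministic.

Let $H=\cS_o-\cS$ and $\Theta=(\sgn H)_\Omega$. With $\chi$ from Lemma~\ref{lem:logan}(a), define
\[
Y_{kj}=\sum_{l\in\Z}\chi_l\,\Theta_{k-l\bmod n,\,j}.
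\]
Then $U^*Y=0$, and the absolute row and column sums of $Y$ are at most $wd\|\chi\|_1$. If $n\ge d+d'$, at most one term with $|l|<d'/2$ is nonzero. Writing $\tau=\sum_{|l|\ge d'/2}|\chi_l|$, we get $|Y-\Theta|\le\tau$ on $\Omega$ and $|Y|\le\mu+\tau$ off $\Omega$.

Put $c_1=(1-\mu)/(1+\mu)$ and $Z=(1+c_1)\eta YQ$. We have $E^*Z=0$ and $ZE^*=0$. If $\eta\le c$ with $c$ small, then $\|Z\|\le1$, and $E+Z$ is a subgradient of the nuclear norm at $\cL_o$. Since $(1+c_1)\mu=1-c_1$, for $\eta\ge C\eta_0$ we obtain
\[
\eta^{-1}(\|\cL\|_*-\|\cL_o\|_*)\ge(1+c_1)\|H_\Omega\|_1-(1-c_1)\|H_{\Omega^c}\|_1-\big(2\tau+2/C+o(1)\big)\|H\|_1 .
\]
The triangle inequality gives
\[
\|\cS\|_1-\|\cS_o\|_1\ge\|H_{\Omega^c}\|_1-\|H_\Omega\|_1-2\|(\cS_o)_{\Omega^c}\|_1 .
\]
By optimality the sum of the two left sides is at most zero. For $d'$, $C$ and $n$ large we conclude that $\frac12c_1\|H\|_1\le2\|(\cS_o)_{\Omega^c}\|_1$.

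(b) Take $g$ from Lemma~\ref{lem:logan}(b), with $I$ the support of the given column. Let $H'$ contain the periodization of $g$ modulo $n$ in that column, and zeros elsewhere. Its columns lie in the range of $U$, which is almost surely the range of $W$. By Lemma~\ref{lem:nuc}(a), the right derivative at $t=0$ of
\[
\|\cL_o\pm tH'\|_*+\eta\|{\pm}(\cS_o-tH')\|_1
\]
is at most $\pm\ip E{H'}-\eta(\|g_I\|_1-\|g_{I^c}\|_1)$. For one of the two signs this is negative for every $\eta>0$.

(c) With high probability the $m$-th singular value of $G$ is at least $c_\delta\sqrt m$, so that of $\cL_o$ is $s_{\min}\ge c_\delta A\sqrt m$. By Schur's test $\|\cS_o\|\le Aw\sqrt d$. The Gaussian bound in fact holds with $\sqrt r$ in place of $\sqrt m$, so $\cD$ has full column rank for large $n$. For two matrices of full column rank, the polar factors satisfy $\|E_\cD-E\|\le3\|\cD-\cL_o\|/s_{\min}$ \cite{Li}. Therefore $\|E_\cD\|_\infty\le2\eta_0+O(m^{-1/2})<\eta$. As in Theorem~\ref{thm:eta}(a), this forces $\cS=0$. \qed

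\section{Conclusions}
We have determined the limiting output of RPCA for linear traces in homogeneous Gaussian clutter, when the range samples greatly outnumber the pulses. The nuclear norm learns the Doppler band of the clutter from the data, and the decomposition reduces to a lasso on the remaining frequencies. The limit gives the detectable velocities for a Gaussian pulse. For pulses of finite length it shows that separation at all Doppler frequencies is decided by the product of the dwell time and the Doppler bandwidth, with critical value one.

Our results concern clutter that fills the range window. They do not cover scenes dominated by a few isolated reflectors, such as those simulated in \cite{LPT}, where a weight larger than $\eta_0$ may be needed. We have also left open the borderline case $d\gamma=1$ and the limiting output for noisy data with $n$ comparable to $m$.

\appendix
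\section{Estimates for the background matrix}\label{app:random}
We prove Lemma~\ref{lem:random}.

(a) We use random phases to flatten a Fourier sum, as in \cite{AC}. Multiplying the columns of $X$ by independent uniform phases $\zeta_\xi$ preserves the law of $X$ and leaves $W$ unchanged. Let $E_j$ be a column of $E$, and let $y$ be a unit vector, which may depend on $W$. Then $y^*E_j$ has the law of $m^{-1/2}\sum_\xi c_\xi\zeta_\xi$, where $c_\xi=y^*W^{-1}X_\xi$ and $\sum|c_\xi|^2\le1$. This gives $\mathbb E|E_{kj}|^2\le1/m$. Since $\mathbb E\exp(\operatorname{Re}(c\zeta))\le e^{|c|^2/4}$, it also gives
\begin{equation}\label{eq:tail}
\mathbb P\big(\operatorname{Re}y^*E_j>t/\sqrt m\big)\le e^{-t^2}.
\end{equation}
Take for $y$ the coordinate vectors multiplied by the roots of unity of a large fixed order. A union bound shows that $\|E\|_\infty\le(1+\delta)\eta_0$ with high probability, for every $\delta>0$. Next take $t^2=4n$ and let $y$ run over a $1/2$-net of the unit sphere of $\mathbb C^n$ with at most $25^n$ points. Since $m25^ne^{-4n}\to0$, we get $\|E^*E\|_\infty=\max_j\|E_j\|^2\le16n/m$.

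(b) Let $\Sigma$ be the $n\times n$ Toeplitz covariance matrix with symbol $\min_\xi p_\xi$. It is positive definite for large $n$, and it is dominated by the covariance of every $X_\xi$. For $y\in\mathbb C^n$,
\[
|y^*z^\circ|\le\int_\T|\widehat y|\,|\widehat z|\le(y^*\Sigma y)^{1/2}\|z\|/\nu ,
\]
so $\|\Sigma^{-1/2}z^\circ\|\le\|z\|/\nu$. In law, $\Sigma^{-1/2}X=G+X'$, where $G$ is standard complex Gaussian and $X'$ is independent of $G$. Rotate $\mathbb C^n$ so that $\Sigma^{-1/2}z^\circ$ points along the first axis. The Schur complement formula gives
\[
\|W^{-1}z^\circ\|^2=(z^\circ)^*(XX^*)^{-1}z^\circ=\|\Sigma^{-1/2}z^\circ\|^2/D^2,
\]
where $D$ is the distance from the first row of $G+X'$ to the span of the other rows. This is the argument used for perturbed Gaussian matrices in \cite{SST}. Given $X'$ and the other rows, $D$ is the norm of a shifted standard complex Gaussian vector of dimension $m-n+1$. So $D^2$ stochastically dominates a sum of $m-n+1$ independent exponential variables of mean one. Hence $D^2\ge m-n-m^{3/4}$ outside an event of probability $e^{-c\sqrt m}$.

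(c) The quantity $\|Wy\|^2=\sum_\xi|y^*X_\xi|^2$ is a sum of $m$ independent exponential variables with means $\int p_\xi|\widehat y|^2$. It exceeds $m+m^{3/4}$ times the largest mean with probability at most $e^{-c\sqrt m}$. A union bound gives the uniformity in (b) and (c). \qed

\section{Compactness for the limit problem}
We prove Lemma~\ref{lem:stable}. Let $T_i\to\infty$, $\psi_i\in\cK$, and let $x_i$ be bounded in $\ell_1$. Along a subsequence, $\psi_i\to\psi$ in $\ell_1$, $x_i\to x$ pointwise, and $\|x_i-x\|_1\to t\ge0$. For fixed $k_0$ and $T_i\ge k_0$, the first two terms of $F^{T_i}(\psi_i,x_i)$ are at least
\[
\Big(1-\frac1{T_i}\Big)\sum_{|k|\le k_0}|x_i(k)|+\theta\sum_{|k|>k_0}\big(|x_i(k)-x(k)|-|x(k)|\big).
\]
Let $i\to\infty$ and then $k_0\to\infty$. The limit is $\|x\|_1+\theta t$. Each $y^l$ tends to zero at infinity, so $\ip{y^l}{\psi_i-x_i}\to\ip{y^l}{\psi-x}$. By \eqref{eq:dual} and the continuity of $J_a$,
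\begin{equation}\label{eq:liminf}
\liminf_i\big(F^{T_i}(\psi_i,x_i)-J_a(\psi_i)\big)\ge F_a(\psi,x)-J_a(\psi)+\theta t\ge0 .
\end{equation}
If the left side is zero, then $(\psi,x)\in\cG_a$ and $x_i\to x$ in $\ell_1$. Since $F^T\le F_a$ and minimizers have norm at most $R=\max_\cK\|\psi\|_1$, this applies to every sequence in $\cG_a$. So $\cG_a$ is compact.

If $\|x\|_1\ge3R/\theta$, then for every $T\ge2$
\[
F^T(\psi,x)-J_a(\psi)\ge\theta\|x\|_1-R\ge\tfrac\theta2(\|x\|_1+R)\ge\tfrac\theta2\dist(\psi,x).
\]
On the remaining bounded set we have $\dist\le R'$, where $R'=1+R+3R/\theta$. By \eqref{eq:liminf} and its equality case, there is $c_1>0$ such that, for all large $T$, we have $F^T-J_a\ge c_1$ at the points of this set with $\dist\ge\ep/2$. Put $c=\min(\theta/2,c_1/R')$. By \eqref{eq:liminf} again, $F^T-J_a\ge-c\ep/2$ on the whole bounded set once $T$ is large. These bounds give the asserted inequality in every case. \qed

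\section{Band-limited sequences on an interval}
We prove Lemma~\ref{lem:logan}.

(a) Since $\gamma<1/d$, there is a smooth probability density $\widehat\chi$ on $\T$ that has period $1/d$ and vanishes on $\Lambda$. Its Fourier coefficients are summable, supported on $d\Z$, and of modulus less than one except for $\chi_0=1$. Hence $\mu<1$. If $g$ has spectrum in $\Lambda$, then $\chi*g=0$, so $|g_k|\le\mu\sum_{l\ne0}|g_{k+ld}|$. Now sum over $k\in I$.

(b) We may take $\kappa=0$ and $I=\{1,\dots,d\}$. With $t=k-(d+1)/2$, put
\[
g^0_k=\frac{\cos(\pi t/d)}{d^2/4-t^2},\qquad g_k=g_k^0\,\frac{\sin\pi\ep t}{\pi\ep t},\qquad0<\ep<\gamma-\frac1d .
\]
The sequence $g$ samples an integrable entire function of exponential type $\pi(1/d+\ep)$, so its spectrum lies in $\Lambda$. For $k\in I$ we have $|t|<d/2$ and $g^0_k>0$. By partial fractions, the series $\sum_{l\in\Z}(d^2/4-(t+ld)^2)^{-1}$ telescopes to zero, and only its term with $l=0$ is positive. Therefore $g_k^0=\sum_{l\ne0}|g^0_{k+ld}|$, and $\|g^0_I\|_1=\|g^0_{I^c}\|_1$. For small $\ep$, the minimum of the factor $\sin(\pi\ep t)/(\pi\ep t)$ on $I$ exceeds the maximum of its modulus off $I$. This gives the strict inequality. \qed

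\end{document}
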